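# Achieving Linear Horizon Dependence in Polynomial Time for Imitation Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning in an episodic Markov decision process (MDP) with known transitions. The learner sees $N$ trajectories of an expert, but no rewards, and must perform as well as the expert. Even for tabular MDPs, the best published guarantee of order $1/N$ grows as $H^{3/2}$ with the horizon $H$. Efficient algorithms that avoid the extra factor $\sqrt H$ were known only for special MDPs with at most four states. We give a polynomial-time algorithm with expected loss $\tilde O(d^{3/2}H/N)$ in every linear MDP of dimension $d$. The expert may be stochastic, suboptimal and history dependent, and the bound is independent of the numbers of states and actions. For optimal experts, the same rate is attained with high probability. The dependence on $H$ and $N$ is optimal up to logarithms. Like the linear programming (LP) approach of Jiang and Ye (2024) to constrained MDPs, our method controls the expected occupancy measure. It has three elements: i) a multiscale basis for the rewards, built from the reduced costs of the occupancy LP; ii) an elimination procedure that fits the basis to the unknown expert; and iii) a final step that keeps the basis fixed and solves linear equations, so that sampling errors cancel in expectation.

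**Keywords:** imitation learning, linear MDP, occupancy measure, linear programming, computational efficiency

## 1. Introduction

In imitation learning, a learner is given demonstrations instead of a reward function. The central difficulty is that errors compound, since one wrong action can affect the rest of an episode. Consider a tabular MDP with $S$ states, rewards in $[0,1]$ and a deterministic expert. Behavior cloning loses $O(SH^2/N)$ in expectation, which is optimal when the transitions are unknown. With known transitions, the Mimic-MD algorithm loses $O(SH^{3/2}/N)$, against a lower bound of $\Omega(SH/N)$ (Rajaraman et al. 2020).

Rajaraman et al. (2021a) proved that Mimic-MD runs in polynomial time. They also proved that every learner loses $\Omega(H^{3/2}/N)$ with constant probability against some expert. This lower bound does not cover the expected loss, in which shortfalls and surpluses cancel, and it does not cover optimal experts. They asked whether optimality of the expert helps. They gave efficient algorithms that remove the extra $\sqrt H$ for one family of four-state MDPs and for three-state MDPs with terminal rewards. With two states, Mimic-MD itself suffices. This leaves the following question.

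> Is there a polynomial-time learner whose loss is linear in $H$ and of order $1/N$, beyond these very small MDPs?

We answer it affirmatively for all tabular MDPs and, more generally, for all linear MDPs.

### 1.1. Main Results and Contributions

Take a linear MDP of dimension $d$ with rewards in $[0,1]$, and any expert. Let $\Delta_r$ be the amount by which the expert falls short of the optimal value for the reward $r$. In polynomial time, our algorithm returns two Markov policies.

- The policy $\hat\pi$ has expected loss $\tilde O(d^{3/2}H/N)$ for every reward.
- With high probability, the policy $\tilde\pi$ has loss $\tilde O\big(\sqrt{\Delta_r\,d^{3/2}H/N}+d^{3/2}H/N\big)$ for all rewards simultaneously.

Our aim of making errors cancel in expectation follows Jiang and Ye (2024). For a constrained MDP, they identify one basis of the occupancy LP by elimination, and then resolve only the linear equations of that basis. Their averaged solution has expected error $\tilde O(1/N)$, although the data determine the LP only to accuracy $N^{-1/2}$. Obtaining such a rate for imitation takes three steps.

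First, we need a different kind of basis. The objective is never observed and the expert need not be a vertex, so there is no optimal vertex to identify. We instead construct a spanning set of rewards whose values under the expert are easy to estimate. It has $\tilde O(d)$ elements on each dyadic interval of steps. Rewards for which the expert is nearly optimal have small coefficients in it.

Second, this basis depends on the unknown expert. We maintain a convex set of candidate occupancy measures and build one basis that works for all of them. Fresh data then shrink the set, and we solve for a new basis on what remains. Logarithmically many rounds suffice.

Third, we fix the last basis and solve its linear equations. The solution is unbiased, but it may violate the LP constraints. We show that it is so nearly feasible that repairing it costs only $\tilde O(d^{3/2}H/N)$.

The dependence on $d$ is not settled, since the lower bound is $\Omega(dH/N)$. The running time is a polynomial of high degree in the size of the explicitly given MDP.

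**Extension to tabular MDPs with deterministic experts.** For arbitrary rewards and any number of actions, we obtain $\tilde O(\min\{S^{3/2}H,\;SH^{4/3}\}/N)$ in polynomial time. Up to logarithms, this improves on $SH^{3/2}/N$ by at least $H^{1/6}$, whatever the value of $S$.

**Extension to terminal rewards.** If only the last step is rewarded, the tabular bound becomes $\tilde O(S^{3/2}/N)$. This extends the efficient three-state result of Rajaraman et al. (2021a) to every $S$.

### 1.2. Further Related Work

The closest earlier work is Rajaraman et al. (2020, 2021a). The idea of making an imitation policy nearly unbiased appears there, in the algorithms Mimic-Emp and Mimic-Mixture. For stochastic Markov experts, Mimic-Emp has expected loss $O(SH^2\log N/N)$.

For arbitrary experts and linear rewards, feature matching gives the rate $N^{-1/2}$ (Abbeel and Ng 2004, Syed and Schapire 2007). Our final repair step is a min–max program of this type. Rajaraman et al. (2021b) obtain fast rates by assuming that the expert is linear. Joshi et al. (2025) prove an interpolation in $\Delta_r$ similar to ours, for finite reward classes and deterministic transitions. Schlaginhaufen and Kamgarpour (2026) and Zhou et al. (2026) study fast rates for regularized objectives.

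Several of our tools are borrowed. Value functions serve as control variates in Zinkevich et al. (2006) and Jiang and Li (2016). Our reweighting is a variant of $\ell_1$ Lewis weights (Lewis 1978, Cohen and Peng 2015). The dyadic decomposition is in the spirit of chaining and of the operator-adapted wavelets of Owhadi (2017). The convex control function in Lemma 1 is a device from the theory of delta-convex maps (Veselý and Zajíček 1989). We also use online gradient ascent (Zinkevich 2003) and the median of means in metric spaces (Hsu and Sabato 2016).

### 1.3. Roadmap

Section 2 states the model, and Section 3 gives the LP formulation. Section 4 constructs the estimates. Sections 5 and 6 contain the algorithm and its guarantees, and Section 7 treats the extensions. All proofs are in the appendices.

## 2. Preliminaries

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $H\ge2$, an initial law $\mu$, and kernels $P_1,\dots,P_{H-1}$. All of these are known. For a function $U$ on $\mathcal S$, write $(P_hU)(s,a)=\sum_{s'}P_h(s'|s,a)U(s')$. Terms of the form $P_HU_{H+1}$ are zero.

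A policy may be randomized and history dependent. Its value is $J_r(\pi)=\mathbb E_\pi\sum_hr_h(s_h,a_h)$. The learner observes $N$ independent state–action trajectories of an arbitrary policy $\pi^E$. The loss of a policy $\pi$ is $J_r(\pi^E)-J_r(\pi)$.

**Assumption 1.** For each $h$, we are given a linear space $\mathcal F_h$ of functions on $\mathcal S\times\mathcal A$, of dimension at most $d$. It contains the constants and $P_hU$ for every $U$. For known bounds $R_h$, the reward belongs to
$$\mathcal R=\{r:\ r_h\in\mathcal F_h,\ 0\le r_h\le R_h\text{ for all }h\}.$$

This covers the linear MDPs of Jin et al. (2020), and all tabular MDPs with $d=|\mathcal S||\mathcal A|$. Put $R=\sum_hR_h$. We may replace $R_h$ by $R_h+R/H$ and rescale, losing a factor of at most two. Except in Theorems 4 and 5 and Proposition 1, we therefore assume
$$R=1,\qquad R_h\ge 1/(2H).$$

"Polynomial" means polynomial in $|\mathcal S|,|\mathcal A|,H,d,N$ and $\log(1/\delta)$, where $\delta$ is the failure probability. We count real arithmetic operations. Linear programs and convex quadratically constrained quadratic programs are treated as polynomial-time primitives.

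### 2.1. Notations

Let $\Lambda=\lceil\log_2(2dHN)\rceil$. The letter $C$ denotes an absolute constant, and $\tilde O$ hides powers of $\Lambda$ and $\log(1/\delta)$. Unmarked norms are Euclidean. For a vector-valued function $f$, the symbol $\|f\|$ is the pointwise norm. We write $\langle q,f\rangle=\sum_{h,s,a}q_h(s,a)f_h(s,a)$ and $q_h(s)=\sum_aq_h(s,a)$.

## 3. Problem Reformulation and Overview of Our Approach

The occupancy measure of $\pi$ is $q^\pi_h(s,a)=\Pr_\pi(s_h=s,a_h=a)$, and $J_r(\pi)=\langle q^\pi,r\rangle$. Occupancy measures form the polytope
$$\mathcal Q=\Big\{q\ge0:\ q_1(s)=\mu(s),\ \ q_{h+1}(s')=\sum_{s,a}q_h(s,a)P_h(s'|s,a)\Big\}.$$
Each $q\in\mathcal Q$ is realized by the Markov policy $\pi_h(a|s)\propto q_h(s,a)$. It therefore suffices to output points of $\mathcal Q$. We write $q^E$ for the expert's occupancy measure and $\mathrm{OPT}(r)=\max_{q\in\mathcal Q}\langle q,r\rangle$.

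### 3.1. Characterization of Instance Hardness

A *pair* $(\rho,U)$ consists of functions $\rho_h(s,a)$ and $U_h(s)$ for $h=1,\dots,H$, possibly vector valued. Its *residual* is
$$x_h=U_h-\rho_h-P_hU_{h+1}.$$
For $r\in\mathcal R$, let $V^r_h\in[0,1]$ be the optimal value functions. The residual $x^r$ of $(r,V^r)$ is the vector of reduced costs of the LP, and $0\le x^r\le1$. The flow constraints give
$$\Delta(q,r):=\mathrm{OPT}(r)-\langle q,r\rangle=\langle q,x^r\rangle\in[0,1]\qquad(q\in\mathcal Q).$$
This quantity is affine in $q$. Our hardness parameter is $\Delta_r=\Delta(q^E,r)$.

**Definition 1.** A *system* $(A,m,g)$ consists of a matrix $A$ with columns indexed by $(h,s,a)$, a vector-valued statistic $m$ of one trajectory, and a vector $g\ge0$. For every policy $\pi$, it must satisfy
$$\mathbb E_\pi m=Aq^\pi,\qquad \mathbb E_\pi\|m-Aq^\pi\|^2\le\langle q^\pi,g\rangle .$$
It is a *$(D,\tau)$-basis at $p\in\mathcal Q$* if $\langle p,g\rangle\le D$ and every $r\in\mathcal R$ can be written as $r=A^\top\lambda$ with
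$$\|\lambda\|^2\le\Delta(p,r)+\tau .$$

The rows of $A$ need not be independent. Stacking the matrices and statistics of several systems gives a system, whose vector $g$ is the sum of theirs. This holds regardless of correlations between the statistics.

### 3.2. Overview of Our Approach

Suppose we had a basis at $q^E$. We would average $m$ over the data to get $\bar m$, and solve $Ay=\bar m$ by least squares. For each reward, the error $\langle y-q^E,r\rangle$ would have mean zero. Uniformly over rewards, it would be of size $\sqrt{(\Delta_r+\tau)D/N}$.

Now $\Delta_r$ is also the slack of the constraint $\langle y,r\rangle\le\mathrm{OPT}(r)$ at $y=q^E$. Large errors thus occur only in directions where the polytope has room for them. No such constraint is violated by more than about $D/N+\tau$, and this leftover is the only source of bias.

In Jiang and Ye (2024), the matrix of the basis is unknown, so the right-hand side is updated adaptively to make errors cancel. Here the matrix is known once the basis is chosen, and one solve has the same effect. Only the search for the basis is adaptive.

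## 4. Construct Estimates

We want to estimate $\langle q^E,\rho\rangle$ for a pair $(\rho,U)$ whose residual is small on average. The function $U$ is a natural control variate, but it can be much larger than $\rho$ on rare states. We truncate it in a way that creates no bias.

Let $Z=\sum_h\rho_h(s_h,a_h)$, and suppose $\|Z\|\le b$ on every trajectory. Let $\Pi$ be the projection onto the ball of radius $b$ around the origin. Define
$$T_h=\sum_{t<h}(\rho_t+x_t)(s_t,a_t)+U_h(s_h),$$
$$Y=Z-\sum_{h=1}^H\Big(\Pi(T_h)-\mathbb E\big[\Pi(T_h)\mid s_1,a_1,\dots,s_{h-1},a_{h-1}\big]\Big).\tag{1}$$
Each conditional expectation is a sum over $s_h$ against a known distribution. Thus $Y$ is computable without knowing the policy.

**Lemma 1.** For every policy $\pi$,
$$\mathbb E_\pi Y=\langle q^\pi,\rho\rangle,\qquad \mathbb E_\pi\|Y-\mathbb E_\pi Y\|^2\le34\,b\,\langle q^\pi,\|x\|\rangle .$$

The proof is in Appendix A. The variance bound is linear in the occupancy measure, even for history-dependent policies. This is what makes the search for a basis tractable.

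## 5. Algorithm Design

### 5.1. Basis Construction (for a Given Occupancy Measure)

Fix $p\in\mathcal Q$. Split $\{1,\dots,H\}$ recursively into halves, down to single steps, and call the resulting intervals *blocks*. There are $H-1$ blocks that are not leaves, and each step lies in at most $\Lambda$ of them. For a block $B=\{\alpha,\dots,\beta\}$, put
$$L_B=\sum_{h\in B}R_h,\qquad \Delta_B(r)=\sum_{h\in B}\langle p_h,x_h^r\rangle .$$

**Local pairs.** Let $E_B$ be the linear space of tuples $\omega=((\rho_h,U_h)_{h\in B},v)$ with $\rho_h\in\mathcal F_h$, $U_h\in\mathbb R^{\mathcal S}$ and $v\in\mathcal F_\beta$. If $\beta=H$, we require $v=0$. The residual of $\omega$ is defined on $B$ as before, with $v$ in place of $P_\beta U_{\beta+1}$.

Set $u(\omega)=P_{\alpha-1}U_\alpha$ if $\alpha>1$, and $u(\omega)=0$ otherwise. The *signature* $\sigma(\omega)$ is $(u,v)$, with $\rho_\alpha$ appended when $B$ is a leaf. By Assumption 1, the map $\sigma$ has rank $k\le3d$, and we regard it as a map onto $\mathbb R^k$. At the root, $k=0$.

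Each $r\in\mathcal R$ gives an element $\omega_B^r=((r_h,V_h^r)_{h\in B},P_\beta V^r_{\beta+1})$, whose residual is $x^r$.

**A reference norm.** By the theorem of Kiefer and Wolfowitz (1960), there is a probability vector $\nu_h$ on $\mathcal S\times\mathcal A$ such that $\|f\|_h^2=\sum\nu_hf^2$ satisfies
$$\|f\|_h\le\|f\|_\infty\le\sqrt{2d}\,\|f\|_h\qquad(f\in\mathcal F_h).$$
Such a vector can be found in polynomial time (Khachiyan 1996). Define a positive definite form $G_0$ on $E_B$ by
$$\omega^\top G_0\omega=\frac1{L_B}\sum_{h\in B}\frac{\|\rho_h\|_h^2}{R_h}+\|v\|_\beta^2+\frac1{2H}\sum_{h\in B}\sum_s\Big(p_h(s)+\frac1{|\mathcal S|}\Big)U_h(s)^2 .$$

Let $i$ range over the triples $(h,s,a)$ with $h\in B$, and write the residual as $x_i=a_i^\top\omega$. For a linear map $\Omega:\mathbb R^k\to E_B$, let $\rho^\Omega$ and $x^\Omega$ be the $\mathbb R^k$-valued functions that list the rewards and residuals of its columns. Thus $x_i^\Omega=\Omega^\top a_i$.

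> **Algorithm 1: A local frame**
>
> **Input:** a block $B$ and a level $\eta\in\{2^{-\Lambda},2^{1-\Lambda},\dots,1\}$.
>
> 1. Set $\gamma_i=\eta/H$ for all $i$.
> 2. Compute $G=G_0+\sum_i\frac{p_i}{\eta\gamma_i}a_ia_i^\top$, then $M=\sigma G^{-1}\sigma^\top$ and $\Omega=G^{-1}\sigma^\top M^{-1/2}$.
> 3. If some $i$ has $\|x^\Omega_i\|>\gamma_i$, double that $\gamma_i$ and return to step 2.
> 4. Output $\Omega_{B,\eta}=\Omega$.

At the root, the output is the zero map.

**Lemma 2.** Algorithm 1 runs in polynomial time, and its output has the following properties.

1. On every trajectory, $\|\sum_{h\in B}\rho^\Omega_h(s_h,a_h)\|\le\sqrt{2d}\,L_B$.
2. $\sum_ip_i\|x_i^\Omega\|\le Cd\Lambda\eta$, and $\max_i\|x_i^\Omega\|$ is polynomially bounded.
3. If $r\in\mathcal R$ and $\Delta_B(r)\le\eta$, then $\sigma(\Omega c)=\sigma(\omega_B^r)$ for some $c$ with $\|c\|\le3$.

**Links.** Let $B$ have left child $B'$ and right child $B''$, and take levels $\eta',\eta''\le\eta$. Write $\Omega',\Omega'',\Omega$ for $\Omega_{B',\eta'},\Omega_{B'',\eta''},\Omega_{B,\eta}$. Call a vector $(c',c'',c)$ *matching* if
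$$v(\Omega'c')=u(\Omega''c''),\qquad u(\Omega'c')=u(\Omega c),\qquad v(\Omega''c'')=v(\Omega c).\tag{2}$$
A matching vector defines a pair on the whole horizon. Its components $(\rho_h,U_h)$ are those of $\Omega'c'-\Omega c$ on $B'$, those of $\Omega''c''-\Omega c$ on $B''$, and zero elsewhere.

The matching vectors form a subspace. Choose an orthonormal basis of it, and collect the corresponding pairs into one vector-valued pair $(\rho,U)$. We call this pair a *link*. Apply (1) to it with $b=2\sqrt{2d}\,L_B$, and form the system
$$Aq=\sqrt{\kappa/\eta}\;\langle q,\rho\rangle,\qquad m=\sqrt{\kappa/\eta}\;Y,\qquad g=34\,(\kappa/\eta)\,b\,\|x\|,\tag{3}$$
where $\kappa=54\Lambda$. Finally, stack these systems over all non-leaf blocks and all choices of $(\eta',\eta'',\eta)$.

**Theorem 1.** For every $p\in\mathcal Q$, this construction takes polynomial time and gives a $(D,\tau)$-basis at $p$ with
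$$D=Cd^{3/2}\Lambda^6,\qquad\tau=1/N .$$
Moreover, $\sum_{h,s,a}g_h(s,a)^2\le\Gamma^2$ for a known polynomial $\Gamma$ that does not depend on $p$.

### 5.2. One Basis for All Remaining Candidates

We do not know $q^E$, but we will know a convex set $\mathcal C$ that contains it. A basis at one point of $\mathcal C$ may have large variance at another. The next algorithm moves toward such points and averages the bases that it finds.

> **Algorithm 2: A basis for a convex set**
>
> **Input:** a nonempty closed convex set $\mathcal C\subseteq\mathcal Q$.
>
> 1. Set $T=\lceil2H\Gamma^2/D^2\rceil$ and choose $p^1\in\mathcal C$.
> 2. For $t=1,\dots,T$, compute a $(D,\tau)$-basis $(A^t,m^t,g^t)$ at $p^t$. Let $p^{t+1}$ be the Euclidean projection of $p^t+\sqrt{2H/T}\,g^t/\Gamma$ onto $\mathcal C$.
> 3. Output the stack of the systems $(A^t/\sqrt T,\ m^t/\sqrt T,\ g^t/T)$.

**Lemma 3.** The output satisfies $\langle q,g\rangle\le2D$ for every $q\in\mathcal C$. Every $r\in\mathcal R$ can be written as $A^\top\lambda$ with $\|\lambda\|^2\le\max_{p\in\mathcal C}\Delta(p,r)+\tau$.

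Lemma 2, Theorem 1 and Lemma 3 are proved in Appendix B.

### 5.3. Our Formal Algorithm

For $\delta\in(0,1)$, set
$$K=\lceil8\ln(\Lambda/\delta)\rceil,\qquad n=\Big\lfloor\frac N{(\Lambda+1)K}\Big\rfloor,\qquad \mathrm{Rad}=\sqrt{8D/n}.$$
We assume $n\ge1$, since otherwise the final bounds hold for any policy.

> **Algorithm 3: Eliminate and resolve**
>
> **Input:** the demonstrations and a polytope $\mathcal C_0\subseteq\mathcal Q$. By default, $\mathcal C_0=\mathcal Q$.
>
> 1. Form $\Lambda+1$ disjoint batches, each with $K$ groups of $n$ trajectories.
> 2. For $j=1,\dots,\Lambda$:
>    - Obtain $(A,m,g)$ by running Algorithm 2 on $\mathcal C_{j-1}$.
>    - Average $m$ over each group of batch $j$. Choose a group mean $\hat m$ that lies within $2\,\mathrm{Rad}$ of more than half of the group means.
>    - Set $\mathcal C_j=\{q\in\mathcal C_0:\|Aq-\hat m\|\le4\,\mathrm{Rad}\}$. If no such $\hat m$ exists, or if this set is empty, put $\mathcal C_j=\mathcal C_{j-1}$.
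> 3. Obtain $(A,m,g)$ by running Algorithm 2 on $\mathcal C_\Lambda$.
> 4. Let $\bar m$ be the average of $m$ over the last batch. Set $y=A^+\bar m$, where $A^+$ is the pseudoinverse.
> 5. Compute $\hat q\in\arg\min_{q\in\mathcal Q}\max_{r\in\mathcal R}\langle y-q,r\rangle$.
> 6. Output the policy $\hat\pi$ of $\hat q$, and the policy $\tilde\pi$ of any point of $\mathcal C_\Lambda$.

Dualizing the inner maximum turns step 5 into an LP of polynomial size. The whole algorithm therefore runs in polynomial time.

## 6. Theoretical Analysis

In Theorems 2 and 3, we assume that $q^E\in\mathcal C_0$, and that a $(D,\tau)$-basis with the bound $\Gamma$ is available at each point of $\mathcal C_0$. Put
$$\varepsilon=49\,\mathrm{Rad}^2+\tau+1/N .$$
With the basis of Theorem 1, we have $\varepsilon\le Cd^{3/2}\Lambda^7\ln(\Lambda/\delta)/N$. The proofs for this section are in Appendix C.

### 6.1. High Probability Bound for the Elimination Procedure

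**Theorem 2.** With probability at least $1-\delta$, the set $\mathcal C_\Lambda$ contains $q^E$, and
$$|\langle q-q^E,r\rangle|\le2\sqrt{\varepsilon\Delta_r}+4\varepsilon\qquad\text{for all }q\in\mathcal C_\Lambda,\ r\in\mathcal R .$$

### 6.2. Expected Loss Bounds

The last batch removes the term in $\Delta_r$, in expectation.

**Theorem 3.** For every $r\in\mathcal R$, we have $|J_r(\pi^E)-\mathbb EJ_r(\hat\pi)|\le4\varepsilon+\delta$.

### 6.3. Sample Complexity Bounds

We now undo the normalization. Rewards in $[0,1]$ correspond to $R=H$.

**Theorem 4.** Let Assumption 1 hold, let the expert be arbitrary, and let $\delta\le1/N$. Algorithm 3 runs in polynomial time, and
$$\sup_{r\in\mathcal R}|J_r(\pi^E)-\mathbb EJ_r(\hat\pi)|=\tilde O\Big(\frac{d^{3/2}R}N\Big).$$
With probability at least $1-\delta$, every $r\in\mathcal R$ satisfies
$$|J_r(\pi^E)-J_r(\tilde\pi)|=\tilde O\Big(\sqrt{\frac{d^{3/2}R\,\Delta_r}N}+\frac{d^{3/2}R}N\Big).$$

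Thus $\tilde O(d^{3/2}R/\epsilon)$ demonstrations give loss $\epsilon$. This holds in expectation for any expert, and with high probability for an optimal one. The dependence on $R$ and $N$ cannot be improved beyond logarithms, as the following version of a lower bound of Rajaraman et al. (2020) shows.

**Proposition 1.** For $2\le S\le N+1$, there is an MDP with $S$ states, two actions and $d=2S$ with the following property. For every learner, some reward and some optimal deterministic expert force an expected loss of at least $(S-1)R/(2e(N+1))$.

## 7. Extensions

### 7.1. Tabular MDPs with Deterministic Experts

Let $S=|\mathcal S|$, and let the expert be deterministic and Markov. We spend half of the data on eliminating actions. Wherever the expert's action has been seen, all other actions are removed. This leads to an instance with $d=2S$ in which choices remain only at rare states. That instance also admits a second basis, which is better for short horizons.

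**Theorem 5.** Let the rewards be arbitrary functions with $0\le r_h\le R_h$, and let $\delta\le1/N$. Put
$$\mathcal E=\frac{SR}N\min\{\sqrt S,\ H^{1/3}\}.$$
A polynomial-time algorithm returns policies $\hat\pi$ and $\tilde\pi$ with the following guarantees. For every reward, the expected loss of $\hat\pi$ is $\tilde O(\mathcal E)$. With probability at least $1-2\delta$, the loss of $\tilde\pi$ is $\tilde O(\sqrt{\mathcal E\Delta_r}+\mathcal E)$ for all rewards. Neither bound depends on $|\mathcal A|$.

The proof is in Appendix D.

### 7.2. Terminal Rewards

Take $R_H=1$ and $R_h=0$ for $h<H$. Theorem 5 then gives loss $\tilde O(S^{3/2}/N)$.

If the reward depends only on the final state, the expert need not be deterministic. Let $\mathcal F_h$ be spanned by the functions of the state and the functions $P_hU$, so that $d=2S$. Applying Theorem 4 to indicators of sets of final states gives the following.

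**Corollary 1.** For any tabular MDP and any expert, there is a polynomial-time learner whose expected final-state distribution is within $\tilde O(S^{3/2}/N)$ of the expert's in total variation.

## 8. Concluding Remarks

With known transitions, imitation errors need not compound, and avoiding this takes only polynomial time. The result holds in expectation for every expert and with high probability for optimal experts. A factor of $\sqrt d$ separates our bound from the lower bound, and we do not know whether an efficient algorithm can remove it. It also remains open whether the running time can be made independent of $|\mathcal S|$ when a simulator is available.

## References

Abbeel P, Ng AY (2004) Apprenticeship learning via inverse reinforcement learning. *ICML*.

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. *STOC*.

Hsu D, Sabato S (2016) Loss minimization and parameter estimation with heavy tails. *JMLR* 17.

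Jiang J, Ye Y (2024) Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.

Jiang N, Li L (2016) Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Jin C, Yang Z, Wang Z, Jordan MI (2020) Provably efficient reinforcement learning with linear function approximation. *COLT*.

Joshi N, Li G, Bhandari S, Kasiviswanathan SP, Ma C, Srebro N (2025) Learning to answer from correct demonstrations. arXiv:2510.15464.

Khachiyan LG (1996) Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12.

Lewis DR (1978) Finite dimensional subspaces of $L_p$. *Studia Math.* 63.

Owhadi H (2017) Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review* 59.

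Rajaraman N, Yang LF, Jiao J, Ramchandran K (2020) Toward the fundamental limits of imitation learning. arXiv:2009.05990.

Rajaraman N, Han Y, Yang LF, Ramchandran K, Jiao J (2021a) Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.

Rajaraman N, Han Y, Yang LF, Liu J, Jiao J, Ramchandran K (2021b) On the value of interaction and function approximation in imitation learning. *NeurIPS*.

Schlaginhaufen A, Kamgarpour M (2026) Fast rates for inverse reinforcement learning. arXiv:2605.14599.

Syed U, Schapire RE (2007) A game-theoretic approach to apprenticeship learning. *NeurIPS*.

Veselý L, Zajíček L (1989) Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* 289.

Zhou H, Li S, Braverman A, Zhang W (2026) Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

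Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

Zinkevich M, Bowling M, Bard N, Kan M, Billings D (2006) Optimal unbiased estimators for evaluating agent performance. *AAAI*.

## Appendix A. Missing Proofs in Section 4

### A.1. Proof of Lemma 1

The subtracted terms in (1) have mean zero under every policy, so $Y$ is unbiased. For the variance, we rescale so that $b=1$.

*A convex control function.* Let $f(z)=0$ for $\|z\|\le1$, and let
$$f(z)=8(t-1)-4\ln t\qquad\text{for }t=\|z\|\ge1 .$$
Then $0\le f(z)\le8(\|z\|-1)_+$. We claim that $f+\langle e,\Pi\rangle$ is convex for every unit vector $e$.

This function is continuous, and it is linear inside the ball. Outside the ball, write $\hat z=z/t$. The Hessian of $f$ has radial eigenvalue $4/t^2$ and tangential eigenvalues $(8-4/t)/t\ge4/t^2$. The Hessian of $\langle e,z\rangle/\|z\|$ is
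$$-t^{-2}\big(e\hat z^\top+\hat ze^\top+\langle e,\hat z\rangle(I-3\hat z\hat z^\top)\big),$$
whose operator norm is at most $4/t^2$. The sum of the two Hessians is therefore positive semidefinite.

At a point $z$ of the unit sphere, the outer gradient minus the inner gradient equals $(4-\langle e,z\rangle)z$. This is a positive multiple of the outward normal. Along any line, the derivative can thus only jump upward at the sphere, which proves the claim.

*The variance.* Let $\mathcal G_j$ be generated by the first $j$ symbols of $(s_1,a_1,\dots,s_H,a_H)$, for $0\le j\le2H$. Set $T_0=\sum_s\mu(s)U_1(s)$ and $W_j=T_{\lceil j/2\rceil}$. For $1\le h<H$,
$$T_{h+1}-T_h=U_{h+1}(s_{h+1})-(P_hU_{h+1})(s_h,a_h).$$
Hence $W$ is a martingale under every policy. Since $U_H=\rho_H+x_H$, its last value is $W_{2H}=Z+X$, where $X=\sum_hx_h(s_h,a_h)$.

Let $e_j=\mathbb E[\Pi(W_j)\mid\mathcal G_{j-1}]-\Pi(W_{j-1})$. Apply conditional Jensen to $f+\langle e,\Pi\rangle$, with $e$ pointing opposite to $e_j$. This gives
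$$\|e_j\|\le\mathbb E[f(W_j)\mid\mathcal G_{j-1}]-f(W_{j-1}).$$
Summing over $j$ and using $\|Z\|\le1$, we get
$$\sum_j\mathbb E\|e_j\|\le\mathbb Ef(Z+X)\le8\,\mathbb E\|X\| .$$

Now put $w_j=\Pi(W_j)-\mathbb E[Z\mid\mathcal G_j]$. Then $\|w_j\|\le2$. Also $\|w_{2H}\|\le\|X\|$, because $\Pi(Z)=Z$ and $\Pi$ is nonexpansive. The increment $w_j-w_{j-1}$ has conditional mean $e_j$, and
$$Y-\mathbb EY=-\sum_j(w_j-w_{j-1}-e_j).$$
By orthogonality of martingale differences,
$$\begin{aligned}\mathbb E\|Y-\mathbb EY\|^2&\le\sum_j\mathbb E\|w_j-w_{j-1}\|^2\\&=\mathbb E\|w_{2H}\|^2-\|w_0\|^2-2\sum_j\mathbb E\langle w_{j-1},e_j\rangle\\&\le2\,\mathbb E\|X\|+32\,\mathbb E\|X\| .\end{aligned}$$
Finally, $\mathbb E\|X\|\le\langle q^\pi,\|x\|\rangle$. ∎

## Appendix B. Missing Proofs in Section 5

### B.1. Proof of Lemma 2

The case $k=0$ is trivial, so assume $k\ge1$.

*Bounds from the reference norm.* Suppose that $\omega^\top G_0\omega\le1$. Then
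$$\sum_{h\in B}\|\rho_h\|_\infty\le\sqrt{2d}\,L_B,\qquad|x_i|\le2\sqrt{2H|\mathcal S|}+2\sqrt{2d},\qquad\sum_ip_ix_i^2\le12(H+d).\tag{4}$$
The first bound is Cauchy–Schwarz with weights $R_h$. The second follows from the first, together with $\|v\|_\infty\le\sqrt{2d}$ and $\|U_h\|_\infty\le\sqrt{2H|\mathcal S|}$.

For the third, the square of a residual is at most three times the sum of the squares of its three terms. After weighting by $p$ and summing, the terms $\rho$ and $v$ contribute at most $2d$ each. The terms $U_h$ contribute at most $2H$. So do the terms $P_hU_{h+1}$, by Jensen's inequality and the flow constraints on $p$.

For $r\in\mathcal R$, each of the three terms defining $G_0$ is at most one at $\omega_B^r$. Hence
$$(\omega_B^r)^\top G_0\,\omega_B^r\le3.\tag{5}$$

*Part 1 and the running time.* At every iteration, $\Omega^\top G\Omega=I$, and so $\Omega^\top G_0\Omega\preceq I$. Apply (4) to $\Omega e$ for unit vectors $e$. This gives part 1 and a polynomial bound on $\|x_i^\Omega\|$. A weight is doubled only while it is below this bound. Each weight is therefore doubled logarithmically many times.

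*Part 2.* Suppose that $\gamma_i$ is doubled, and let $w=p_i/(\eta\gamma_i)$ before the change. The new matrix is $G'=G-\frac w2a_ia_i^\top$. The Sherman–Morrison formula gives
$$(G')^{-1}\succeq G^{-1}+\tfrac w2G^{-1}a_ia_i^\top G^{-1}.$$
By the matrix determinant lemma, $\det M$ grows by a factor of at least $1+\frac w2\|x_i^\Omega\|^2$.

We have $w\|x_i^\Omega\|^2\le1$, because $wa_ia_i^\top\preceq G$. Since $\ln(1+t/2)\ge t/3$ on $[0,1]$ and $\|x_i^\Omega\|>\gamma_i$, the quantity $\ln\det M$ grows by at least $p_i\gamma_i/(3\eta)$. In the same step, the sum $\sum_jp_j\gamma_j$ grows by $p_i\gamma_i$.

Initially this sum is at most $\eta$, and (4) gives
$$G\preceq\big(1+12H(H+d)/\eta^2\big)G_0 .$$
Throughout the algorithm, $G\succeq G_0$. The total growth of $\ln\det M$ is thus at most
$$k\ln\big(1+12H(H+d)/\eta^2\big)\le Cd\Lambda .$$
At termination, $\sum_ip_i\|x_i^\Omega\|\le\sum_ip_i\gamma_i\le\eta+3\eta\cdot Cd\Lambda$.

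*Part 3.* Let $\omega=\omega_B^r$ and $c=\Omega^\top G\omega=M^{-1/2}\sigma\omega$. Since $\sigma\Omega=M^{1/2}$, we have $\sigma\Omega c=\sigma\omega$. Expanding $G$ gives
$$c=\Omega^\top G_0\omega+\sum_i\frac{p_ix_i^r}{\eta}\cdot\frac{x_i^\Omega}{\gamma_i}.$$
The first term has norm at most $\sqrt3$, by (5) and $\Omega^\top G_0\Omega\preceq I$. The second has norm at most $\Delta_B(r)/\eta\le1$, by the stopping rule. ∎

### B.2. Proof of Theorem 1

*Each link gives a system.* Consider the pair defined by a matching vector. We compute its residual.

- At the last step of $B'$, the first equation in (2) makes the continuation term equal to the one used in the local residual of $\Omega'c'$.
- At the step before $B$, if there is one, the second equation makes the residual vanish.
- At the last step of $B$, the third equation cancels the two terms $v$.

On $B$, the residual is therefore the child's local residual minus the parent's. Outside $B$, it is zero.

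Restricting a linear functional to a subspace does not increase its norm. By Lemma 2, the link thus satisfies
$$\|Z\|\le\sqrt{2d}\,(L_{B'}+L_{B''}+L_B)=b,\qquad\langle p,\|x\|\rangle\le Cd\Lambda\eta .$$
By Lemma 1, formula (3) defines a system. Its contribution to $\langle p,g\rangle$ is at most $Cd^{3/2}\Lambda^2L_B$.

Each non-leaf block has at most $(\Lambda+1)^3$ links, and $\sum_BL_B\le\Lambda$ over these blocks. This gives $\langle p,g\rangle\le Cd^{3/2}\Lambda^6$. The polynomial bound on $g$ follows from Lemma 2 and $1/\eta\le2^\Lambda$.

*Every reward is represented.* Fix $r\in\mathcal R$. For each block $B$, let $\eta(B)$ be the smallest level that is at least $\Delta_B(r)$. Then $\eta(B)\le2\Delta_B(r)+2^{-\Lambda}$, and a child's level does not exceed its parent's. Let $c_B$ be given by part 3 of Lemma 2 at level $\eta(B)$.

The elements $\omega^r_{B'},\omega^r_{B''},\omega^r_B$ satisfy the three equations in (2). Hence $(c_{B'},c_{B''},c_B)$ is matching, and its squared norm is at most 27.

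Sum the rewards of the corresponding pairs over all non-leaf blocks. At step $h$, the sum telescopes along the path from the leaf $\{h\}$ to the root. The leaf contributes $r_h$, because its signature includes its reward. The root contributes zero. The sum is therefore $r$.

In view of the scaling in (3), we obtain $r=A^\top\lambda$ with
$$\|\lambda\|^2\le\frac{27}{\kappa}\sum_{B\text{ not a leaf}}\eta(B)\le\frac{1}{2\Lambda}\big(2\Lambda\,\Delta(p,r)+H2^{-\Lambda}\big)\le\Delta(p,r)+\frac1N .\qquad∎$$

### B.3. Proof of Lemma 3

The polytope $\mathcal Q$ has squared diameter at most $2H$. Let $\zeta=\sqrt{2H/T}/\Gamma$. For $q\in\mathcal C$, nonexpansiveness of the projection gives
$$\|p^{t+1}-q\|^2\le\|p^t-q\|^2-2\zeta\langle q-p^t,g^t\rangle+\zeta^2\Gamma^2 .$$
Summing over $t$ yields
$$\frac1T\sum_t\langle q-p^t,g^t\rangle\le\Gamma\sqrt{2H/T}\le D .$$
Since $\langle p^t,g^t\rangle\le D$, we get $\langle q,g\rangle\le2D$.

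Next, write $r=(A^t)^\top\lambda^t$ for each $t$, and let $\lambda$ be the stack of the vectors $\lambda^t/\sqrt T$. Then $A^\top\lambda=r$ and $\|\lambda\|^2\le\frac1T\sum_t\Delta(p^t,r)+\tau$. ∎

## Appendix C. Missing Proofs in Section 6

### C.1. Proof of Theorem 2

Condition on the first $j-1$ batches, and suppose that $q^E\in\mathcal C_{j-1}$. By Lemma 3, each group mean has mean squared error at most $2D/n$. By Markov's inequality, it lies within $\mathrm{Rad}$ of $Aq^E$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the group means do so, except with probability $e^{-K/8}\le\delta/\Lambda$.

On that event, an admissible $\hat m$ exists. Any two majorities intersect, so every admissible $\hat m$ lies within $3\,\mathrm{Rad}$ of $Aq^E$. Hence $q^E\in\mathcal C_j$, and every $q\in\mathcal C_j$ satisfies
$$\|A(q-q^E)\|\le7\,\mathrm{Rad}\le\sqrt\varepsilon .$$
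With probability at least $1-\delta$, this holds in all $\Lambda$ rounds. We work on that event.

Fix any $r\in\mathcal R$, and let $w_j=\max_{q\in\mathcal C_j}|\langle q-q^E,r\rangle|$. Lemma 3 and Cauchy–Schwarz give
$$w_j\le\sqrt{\varepsilon(\Delta_r+w_{j-1}+\tau)}\le\sqrt{\varepsilon\Delta_r}+\tfrac32\varepsilon+\tfrac12w_{j-1}.$$
Since $w_0\le1$ and $2^{-\Lambda}\le\varepsilon$, we conclude that $w_\Lambda\le2\sqrt{\varepsilon\Delta_r}+4\varepsilon$. ∎

### C.2. Proof of Theorem 3

Condition on the first $\Lambda$ batches, and suppose that the event of Theorem 2 holds. The final system is then fixed. The vector $z=\bar m-Aq^E$ satisfies $\mathbb Ez=0$ and $\mathbb E\|z\|^2\le2D/n\le\varepsilon$.

For $r\in\mathcal R$, the vector $\lambda_r=(A^+)^\top r$ is the solution of $A^\top\lambda=r$ of least norm. Therefore
$$\langle y-q^E,r\rangle=\lambda_r^\top z,\qquad\text{and so}\qquad\mathbb E\langle y,r\rangle=\langle q^E,r\rangle .\tag{6}$$
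Lemma 3 and Theorem 2 give
$$\|\lambda_r\|^2\le\Delta_r+2\sqrt{\varepsilon\Delta_r}+4\varepsilon+\tau\le2\Delta_r+6\varepsilon .$$
It follows that, for all $r\in\mathcal R$ at once,
$$\langle y,r\rangle-\mathrm{OPT}(r)=\lambda_r^\top z-\Delta_r\le\tfrac12\|z\|^2+\tfrac12\|\lambda_r\|^2-\Delta_r\le\tfrac12\|z\|^2+3\varepsilon .$$

Both $\mathcal Q$ and $\mathcal R$ are compact and convex. By the minimax theorem,
$$\max_{r\in\mathcal R}\langle y-\hat q,r\rangle=\max_{r\in\mathcal R}\big(\langle y,r\rangle-\mathrm{OPT}(r)\big)\le\tfrac12\|z\|^2+3\varepsilon .$$
Combining this with (6), for each fixed $r$,
$$\mathbb E\langle q^E-\hat q,r\rangle=\mathbb E\langle y-\hat q,r\rangle\le4\varepsilon .$$

Outside the event of Theorem 2, the loss is at most one, which adds at most $\delta$. For the reverse inequality, apply the result to the reward $(R_h-r_h)_h$, which also lies in $\mathcal R$. ∎

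### C.3. Proof of Theorem 4

Apply Theorems 2 and 3 with $\mathcal C_0=\mathcal Q$ and the basis of Theorem 1. When $n\ge1$, we have $n\ge N/(2(\Lambda+1)K)$, so $\varepsilon=\tilde O(d^{3/2}/N)$. Values and the quantities $\Delta_r$ scale linearly with the reward. Undoing the normalization gives both bounds. ∎

### C.4. Proof of Proposition 1

Make all states absorbing. Give each of the first $S-1$ states initial probability $1/(N+1)$, and put the remaining mass on the last state. Choose the expert's action at each state uniformly and independently. Let the reward be $R_h$ for that action and zero for the other.

Each of the first $S-1$ states is absent from the data with probability $(1-\frac1{N+1})^N\ge1/e$. Starting from an absent state, any learner loses $R/2$ on average over the choice of expert. Summing over these states gives the bound on average, and hence for some expert. ∎

## Appendix D. Missing Proofs in Section 7

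### D.1. Proof of Theorem 5

We normalize as in Section 2 and assume $N\ge2$.

*Eliminating actions.* Let $\mathcal U_h$ be the set of states not visited at step $h$ in the first $N_0=\lfloor N/2\rfloor$ trajectories. Put
$$\xi=\frac{S+\ln(H/\delta)}{N_0}.$$
A fixed set of expert probability greater than $\xi$ is missed with probability at most $e^{-N_0\xi}$. Take a union bound over all steps and all $2^S$ sets. With probability at least $1-\delta$,
$$q_h^E(\mathcal U_h)\le\xi\qquad\text{for all }h.\tag{7}$$
We condition on these trajectories and assume (7). Its failure adds at most $\delta$ to the expected loss.

Define a new MDP in which, at each state outside $\mathcal U_h$, every action has the transition of the demonstrated action. The expert's trajectories have the same law in both MDPs. Let $\mathcal F_h$ be spanned by the functions of the state and the new functions $P_hU$. Assumption 1 then holds with $d=2S$.

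Given a reward $r$, define $r'_h(s)=r_h(s,\pi_h^E(s))$ for $s\notin\mathcal U_h$, and $r'_h(s)=0$ otherwise. A policy of the new MDP can be run in the original one by playing the demonstrated action wherever it is known. Its value for $r$ is then at least its value for $r'$ in the new MDP. By (7), the expert's two values differ by at most $\xi$.

Consequently, the loss for $r$ is at most $\xi$ plus the loss for $r'$, and $\Delta_{r'}\le\Delta_r+\xi$. Applying Theorem 4 to the remaining trajectories proves the theorem with $\mathcal E=S^{3/2}/N$.

*A second basis.* In the new MDP, let
$$\mathcal C_0=\{q\in\mathcal Q:\ q_h(\mathcal U_h)\le\xi\text{ for all }h\}.$$
This set contains $q^E$ by (7). If (7) fails and the set is empty, the algorithm outputs any policy. Fix $p\in\mathcal C_0$ and put $\theta=dH^{1/3}/N$.

Outside $\mathcal U_h$, no function in $\mathcal F_h$ depends on the action. Hence $x^r$ vanishes there for every $r\in\mathcal R$. Restrict $E_B$ to the subspace on which the residual vanishes outside the sets $\mathcal U_h$. This subspace contains every $\omega_B^r$. On it, replace Algorithm 1 by the single choice
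$$G=\theta L_BG_0+\sum_ip_ia_ia_i^\top,$$
with $\sigma$ mapping onto its range and with $M$ and $\Omega$ defined as before.

From $\Omega^\top G\Omega=I$ and (4), on every trajectory,
$$\Big\|\sum_{h\in B}\rho_h^\Omega(s_h,a_h)\Big\|\le\sqrt{2dL_B/\theta}.$$
The norms $\|x_i^\Omega\|$ are polynomially bounded, because $L_B\ge1/(2H)$. Taking the trace of $\Omega^\top G\Omega$ gives $\sum_ip_i\|x_i^\Omega\|^2\le3d$. The residual is supported on a set of $p$-mass at most $\xi|B|$, so Cauchy–Schwarz gives
$$\sum_ip_i\|x_i^\Omega\|\le\sqrt{3d\,\xi|B|}.$$

For $r\in\mathcal R$, put $c_B=\Omega^\top G\omega_B^r$. As in Lemma 2, $\Omega c_B$ has the signature of $\omega_B^r$. By (5) and $0\le x^r\le1$,
$$\|c_B\|^2\le(\omega_B^r)^\top G\,\omega_B^r\le3\theta L_B+\Delta_B(r).$$

Form one link for each non-leaf block. Use (3) with $\kappa/\eta$ replaced by $2\Lambda$, and with $b=3\sqrt{2dL_B/\theta}$. The telescoping argument of Appendix B.2 gives $r=A^\top\lambda$ with
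$$\|\lambda\|^2\le\frac1{2\Lambda}\sum_{B\text{ not a leaf}}2\big(\Delta_B(r)+3\theta L_B\big)\le\Delta(p,r)+3\theta .$$
Over the non-leaf blocks, $\sum_BL_B\le\Lambda$ and $\sum_B|B|\le\Lambda H$. Cauchy–Schwarz therefore gives
$$\langle p,g\rangle\le C\Lambda d\sqrt{\xi/\theta}\sum_B\sqrt{L_B|B|}\le C\Lambda^2d\sqrt{\xi H/\theta}=\tilde O(SH^{1/3}).$$

We have built a $(D,\tau)$-basis at every $p\in\mathcal C_0$, with $D=\tilde O(SH^{1/3})$ and $\tau=3\theta$. Theorems 2 and 3 apply with $\varepsilon=\tilde O(SH^{1/3}/N)$, which proves the theorem with $\mathcal E=SH^{1/3}/N$.

The algorithm uses the first basis when $\sqrt S\le H^{1/3}$, and the second otherwise. ∎
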